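\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\smin}{s_{\min}}
\DeclareMathOperator{\range}{Range}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{asmp}{Assumption}[section]
\newtheorem{defn}{Definition}[section]
\numberwithin{equation}{section}

\title{Half the Dimension Suffices for\\ Exact Noisy Sparse Subspace Clustering}
\author{Claude}
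\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Subspace clustering asks for the partition of a data set into groups that lie near
low-dimensional subspaces. Sparse subspace clustering (SSC) builds a graph which, under known
conditions, has no edge between different groups, but which may break a group into pieces.
Wang, Wang and Singh showed how to reassemble the pieces for arbitrary data under adversarial
noise. For subspaces of dimension $d$ they require every $d$ points of a group to have least
singular value at least $\sigma$, and the noise to be $O(\sigma\rho^2)$, where $\rho$ is the
inradius. For random points this $\sigma$ is exponentially small in $d$.

We show that it is enough to control subsets of $k$ points for any $k>(d+d_\cap)/2$, where
$d_\cap$ is the largest dimension in which two of the subspaces intersect. Below this threshold
exact clustering is impossible, for every $k\le d-2$. We also raise the noise tolerance to the
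order of the larger of $\min\{\rho,\sigma/\sqrt k\}$ and
$\min\{\sigma\sqrt\rho,\rho\sqrt\sigma\}$, and we show that the terms $\sigma/\sqrt k$ and
$\sigma\sqrt\rho$ cannot be multiplied by a large constant. For random points the tolerance goes
from exponentially small to order $d^{-1/2}$. Finally, for arbitrary data with Gaussian noise we
obtain exact clustering at noise levels that grow as the fourth root of the ambient dimension.
\end{abstract}

\section{INTRODUCTION}

A union of linear subspaces is a good model for several kinds of high-dimensional data.
Trajectories of points on rigidly moving objects and images of faces under changing light are the
standard examples \cite{ssc}. Each object or face contributes one subspace, and the task is to
decide which points belong together.

Sparse subspace clustering (SSC) \cite{ssc} regresses each point on all the others with an
$\ell_1$ penalty and joins it to the points that receive nonzero coefficients. The theory of SSC
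\cite{ssc,geometric,noisy,robust} gives conditions under which no edge joins different subspaces.
This is the \emph{self-expressiveness property} (SEP). It falls short of correct clustering,
because the points of one subspace can form several connected components \cite{nh}.

Wang, Wang and Singh \cite{wws} bridged this gap for deterministic data with noise. They estimate a
$d$-dimensional subspace from each component and merge estimates that are close. Their main theorem
\cite[Theorem~3.2]{wws} assumes SEP and a restricted eigenvalue condition of order $d$: in each
cluster, every $d$ points have least singular value at least $\sigma$. The permitted noise is
proportional to $\sigma$. The worst of exponentially many square matrices is usually almost
singular, and the authors single this out as the main limitation of their result. They raise two
questions. Can components that reveal only some directions of their subspace still be merged? Can
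the condition be relaxed for stochastic noise?

We answer both questions affirmatively, with no statistical assumption on the clean data.
\begin{itemize}
\item Theorem~\ref{thm:main} needs the restricted eigenvalue condition only at an order
$k>(d+d_\cap)/2$, where $d_\cap$ is the largest dimension of an intersection of two subspaces.
For pairwise disjoint subspaces, $k=\lfloor d/2\rfloor+1$ is allowed. Square submatrices are thereby
replaced by tall ones, which for random data is an exponential gain
(Proposition~\ref{prop:random}).
\item The same theorem tolerates more noise, even at $k=d$. There it reaches the order
$\sigma/\sqrt d$ of the counter-example in \cite{wws}, whereas the guarantee in \cite{wws} is of
order $\sigma\rho^2$, with $\rho$ the inradius.
\item Theorem~\ref{thm:gauss} treats Gaussian noise, which may be much larger than the signal.
\item Propositions~\ref{prop:order} and~\ref{prop:noise} give matching counter-examples for the order
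$k$ and for the noise level. They apply to every algorithm.
\end{itemize}
We use the same Lasso problems and the same SEP hypothesis as \cite{wws}. Only the post-processing
changes.

\subsection{Problem setup and notations}

The clean data are unit vectors $x_1,\dots,x_N\in\R^n$, the columns of $X$. The indices are
partitioned into clusters $I_1,\dots,I_L$ with $L\ge2$, and $x_i$ lies in the $d$-dimensional subspace
$\cS_\ell$ for $i\in I_\ell$. Unequal dimensions are treated in Remark~4. We observe $Y=X+E$, with
columns $y_i=x_i+\varepsilon_i$. Noise is \emph{adversarial of level $\xi$} if nothing is assumed
beyond $\|\varepsilon_i\|\le\xi$ for all $i$.

For $\lambda>0$, let $c_i$ be any solution of
\begin{equation}\label{eq:lasso}
\min_{c\in\R^N}\ \tfrac12\|y_i-Yc\|^2+\lambda\|c\|_1\quad\text{subject to}\quad [c]_i=0 .
\end{equation}
The similarity graph $G$ joins $i$ and $j$ if $[c_i]_j\ne0$ or $[c_j]_i\ne0$. SEP holds if every edge
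of $G$ lies inside a cluster.

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm and
$P_\cA$ for the orthogonal projection onto $\cA$. For a matrix $Z$, we write $Z_T$ for the columns
indexed by $T$, $Z^+$ for the pseudo-inverse, $s_j(Z)$ for the $j$th largest singular value, and
$\smin(Z)=\min_{\|h\|=1}\|Zh\|$. The canonical angles $\phi_1(\cA,\cB)\le\phi_2(\cA,\cB)\le\cdots$ are
defined by $\cos\phi_j=s_j(U_\cA^\top U_\cB)$, where $U_\cA,U_\cB$ are orthonormal bases. The affinity
is given by $\aff(\cA,\cB)^2=\sum_j\cos^2\phi_j$. Finally,
$d_\cap=\max_{\ell\ne\ell'}\dim(\cS_\ell\cap\cS_{\ell'})$.

\section{RELATED WORK}

Guarantees for subspace clustering differ in what they conclude (SEP or exact clustering) and in what
they assume about the points (random or deterministic).

SEP for SSC was proved on noiseless data in \cite{ssc,geometric} and on noisy data in
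\cite{noisy,robust}. When the points are drawn uniformly from the unit sphere of each subspace, which
is called the semi-random model, there are also lower bounds on the number of correct neighbors of a
point \cite{robust,mp}. These do not by themselves give exact clustering.

Exact clustering on random data is known for thresholding \cite{tsc}, greedy neighbor selection
\cite{greedy} and ensembles of $K$-subspaces \cite{ekss}. For deterministic noiseless data it is known
for a combination of SSC and low-rank representation on independent subspaces \cite{lrssc}, and for
affine SSC under further geometric conditions \cite{affine}.

Merging components by their spans was suggested for noiseless data in \cite{ssc} and made robust in
\cite{wws}. A different merging rule, based on the distribution of angles between points, appears in
\cite{menon}. As far as we know, \cite[Theorem~3.2]{wws} is the strongest published result that passes
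from SEP to exact clustering on arbitrary noisy data. Table~\ref{tab:compare} compares it with ours.
We keep its outline: show that components are large, estimate a subspace from each, and apply single
linkage. We depart from it by comparing partial spans through their smallest canonical angles, and by
treating all the regressions in a component together. The second step uses a rank bound proved by
diagonal rescaling and a trace estimate. This general method comes from work on design matrices
\cite{design}, and was applied to approximate dependencies in \cite{approxsg}.

\begin{table}[t]
\centering
\caption{Exact clustering of deterministic data, given SEP and separated subspaces. Constants are
omitted. Here $\sigma(k)$ is the restricted eigenvalue of order $k$, which can only grow as $k$
decreases, and $\rho$ is the inradius.}
\label{tab:compare}
\medskip
\begin{tabular}{|l|c|c|}
\hline
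Result & Order $k$ & Adversarial noise level\\
\hline
\cite[Theorem 3.2]{wws} & $k=d$ & $\sigma(d)\rho^2$\\
Theorem~\ref{thm:main}, case (A) & $(d+d_\cap)/2<k\le d$ & $\min\{\rho,\ \sigma(k)/\sqrt k\}$\\
Theorem~\ref{thm:main}, case (B) & $(d+d_\cap)/2<k\le d$ &
$\min\{\sigma(k)\sqrt\rho,\ \rho\sqrt{\sigma(k)}\}$\\
\hline
\end{tabular}
\end{table}

\section{CLUSTERING CONSISTENT SSC FROM PARTIAL SPANS}

We first explain the merging rule without noise. We then state the main theorem and its Gaussian
counterpart, and end with the counter-examples. Unless stated otherwise, $k$ is an integer with
$d/2<k\le d$, and
\[
q=2k-d\ge1 .
\]

\subsection{The noiseless case}

Suppose that any $k$ points of a cluster are linearly independent, that every point is written exactly
as a combination of other points, and that the resulting graph has SEP. Each component then contains a
linearly dependent set. It therefore has more than $k$ points and spans at least $k$ dimensions.

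Two such spans inside one $d$-dimensional subspace meet in at least $2k-d=q$ dimensions. Two spans
inside different subspaces meet in at most $d_\cap$ dimensions. If $q>d_\cap$, the dimension of the
intersection tells us whether two components belong together, although neither of them need span its
subspace.

\subsection{The noisy case}

A robust way to test for a $q$-dimensional intersection is to use only the $q$ smallest canonical
angles:
\begin{equation}
D_q(\cA,\cB)=\Big(\sum_{j=1}^q\sin^2\phi_j(\cA,\cB)\Big)^{1/2}.
\end{equation}
This vanishes exactly when $\dim(\cA\cap\cB)\ge q$. The angular distance of \cite{wws} is $D_d^2$.
Algorithm~\ref{alg} is the resulting procedure, and it runs in polynomial time.

\begin{algorithm}[t]
\caption{Noisy SSC with merging of partial spans}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input}: $Y$, $L$, $d$, the order $k$ and the parameter $\lambda$.
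\State \textbf{Regression}: Solve \eqref{eq:lasso} for every $i$ and find the connected components of
$G$. Report failure if one has fewer than $k$ points.
\State \textbf{Partial spans}: For each component $V$, choose any $T_V\subseteq V$ with $|T_V|=k$, and
any $k$-dimensional subspace $\hat\cA_V$ containing the columns of $Y_{T_V}$.
\State \textbf{Merging}: Run single linkage on the components with dissimilarity
$D_q(\hat\cA_V,\hat\cA_{V'})$, and stop when $L$ groups remain.
\State \textbf{Output}: the induced partition of the data.
\end{algorithmic}
\end{algorithm}

\begin{asmp}[Restricted eigenvalue of order $k$]\label{asmp:re}
For every $\ell$,
\[
\sigma_\ell(k):=\min_{T\subseteq I_\ell,\ 1\le|T|\le k}\smin(X_T)>0 .
\]
\end{asmp}

The assumption of \cite{wws} is the case $k=d$, which is the strongest. When $k$ is understood we write
$\sigma_\ell=\sigma_\ell(k)$ and $\sigma=\min_\ell\sigma_\ell$.

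\begin{defn}[Inradius \cite{geometric,noisy}]
For $J\subseteq I_\ell$, the radius of the largest ball of $\cS_\ell$ contained in
$\conv\{\pm x_j:j\in J\}$ is
\[
r_\ell(J)=\min_{u\in\cS_\ell,\ \|u\|=1}\ \max_{j\in J}|\ip{x_j}{u}| .
\]
The inradius of cluster $\ell$ is $\rho_\ell=\min_{i\in I_\ell}r_\ell(I_\ell\setminus\{i\})$.
\end{defn}

Both $\sigma_\ell$ and $\rho_\ell$ are at most $1$. We can now state the main result.

\begin{thm}\label{thm:main}
Let the noise be adversarial of level $\xi$. Suppose that Assumption~\ref{asmp:re} and SEP hold, and that
\begin{equation}\label{eq:sep}
D_q(\cS_\ell,\cS_{\ell'})^2>\frac{16k\xi^2}{\sigma^2}\qquad\text{for all }\ell\ne\ell' .
\end{equation}
Suppose also that for every $\ell$ we have $0<\lambda\le\rho_\ell\sigma_\ell/2$ and at least one of
\begin{align}
&\xi\le\tfrac15\min\{\rho_\ell,\ \sigma_\ell/\sqrt k\},\tag{A}\\
&\xi\le\tfrac1{32}\,\sigma_\ell\sqrt{\rho_\ell}\quad\text{and}\quad\lambda\ge64\xi^2/\rho_\ell .\tag{B}
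\end{align}
Then Algorithm~\ref{alg} outputs the partition $\{I_1,\dots,I_L\}$, whatever choices it makes in step~3.
\end{thm}

The proof is in Appendix~\ref{app:main}. Four remarks place the theorem in context.

\paragraph{Remark 1 (the case $k=d$).}
The conditions on $\xi$ and $\lambda$ in \cite[Theorem~3.2]{wws} are
\[
\xi<\frac{\rho_\ell^2\sigma_\ell}{16(1+\rho_\ell)},\qquad
2\xi(1+\xi)^2\Big(1+\frac1{\rho_\ell}\Big)<\lambda<\frac{\rho_\ell\sigma_\ell}2 .
\]
They imply (B), because $\rho_\ell^{3/2}/(1+\rho_\ell)\le1/2$, and because
$2\xi/\rho_\ell\ge64\xi^2/\rho_\ell$ when $\xi\le1/32$. Condition \eqref{eq:sep} is their separation
condition, with the constant $16$ where they state $8$.\footnote{Their Lemma~C.1, combined with the
triangle inequality for $D_d$, gives the constant $32$.} Apart from this constant, their theorem is a
special case of ours.

Moreover, a cluster with more than $d$ points has $\rho_\ell\ge\sigma_\ell(d)/\sqrt d$, since
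$\|X_T^\top u\|_\infty\ge\|X_T^\top u\|/\sqrt d$ for $|T|=d$. At $k=d$, condition (A) therefore reads
$\xi\le\sigma_\ell/(5\sqrt d)$. It involves neither the inradius nor a lower bound on $\lambda$.

\paragraph{Remark 2 (the choice of $k$).}
The left side of \eqref{eq:sep} is positive for all pairs exactly when $k>(d+d_\cap)/2$. Also
$D_q^2\ge q-\aff^2$. So if $\xi\le\sigma/(5\sqrt k)$, then \eqref{eq:sep} holds as soon as
$\aff(\cS_\ell,\cS_{\ell'})^2\le q-1$ for all pairs.

\paragraph{Remark 3 (removing the SEP hypothesis).}
Let $\rho=\min_\ell\rho_\ell$, and let $\mu_\ell$ be the projected subspace incoherence of \cite{noisy} at
the value of $\lambda$ in use. In our normalization, \cite[Theorem~6]{noisy} gives SEP if, for all $\ell$,
\[
\mu_\ell<\rho_\ell,\qquad \xi\le\frac{\rho(\rho_\ell-\mu_\ell)}{2+7\rho_\ell},\qquad
\frac{\xi(1+\xi)(2+\rho_\ell)}{\rho_\ell-\mu_\ell-2\xi}<\lambda<\rho-2\xi-\xi^2 .
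\]
Take $\lambda=\rho\sigma/2$ and suppose $g=\min_\ell(\rho_\ell-\mu_\ell)>0$. If $\xi\le\sigma\rho g/32$,
these conditions and (B) all hold, so \eqref{eq:sep} gives exact clustering. Relative to this SEP
guarantee, exact clustering costs a factor of order $\sigma(k)$ in noise, in place of $\sigma(d)$. The
larger noise levels in (A) and (B) are available whenever SEP persists beyond this worst-case range.

\paragraph{Remark 4 (unequal and unknown dimensions).}
Let $\dim\cS_\ell=d_\ell\le\bar d$, fix $1\le q\le\min_\ell d_\ell$, and put
$k_\ell=\lceil(d_\ell+q)/2\rceil$. Suppose we know a number $\sigma>0$ with
$\sigma\le\sigma_\ell(k_\ell)$ for all $\ell$. Omit the size test in step~2. In step~3, let $T_V$ be an
inclusion-maximal subset of $V$ with $\smin(Y_{T_V})\ge\sigma/2$, found greedily, and let
$\hat\cA_V=\range(Y_{T_V})$. The output is then exact if SEP holds and, for all $\ell\ne\ell'$,
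\[
0<\lambda\le\rho_\ell\sigma/2,\qquad
\xi\le\tfrac15\min\Big\{\rho_\ell,\ \sigma\big/\sqrt{\bar d+1}\Big\},\qquad
D_q(\cS_\ell,\cS_{\ell'})^2>64\bar d\xi^2/\sigma^2 .
\]
This is also proved in Appendix~\ref{app:main}.

\subsection{The case of Gaussian noise}

Now let the $\varepsilon_i$ be independent $\mathcal N(0,\nu^2I/n)$ vectors, so that
$\|\varepsilon_i\|\approx\nu$, and assume that $\nu$ is known. The clean data remain arbitrary. When
$\nu$ is large, the spans of the noisy points are far from the clean spans. The angles between the
clean spans can still be read from the corrected Gram matrix $K=Y^\top Y-\nu^2I$. In step~4 we use the
dissimilarity
\begin{equation}\label{eq:cca}
1-s_q\big(K_{TT}^{-1/2}K_{TT'}K_{T'T'}^{-1/2}\big),\qquad T=T_V,\quad T'=T_{V'} .
\end{equation}
The analysis uses the inradius after removing $k$ points rather than one:
\[
\bar\rho_\ell=\min_{T\subseteq I_\ell,\ |T|\le k}r_\ell(I_\ell\setminus T).
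\]

\begin{thm}\label{thm:gauss}
Let Assumption~\ref{asmp:re} hold, and put
\[
\omega=12\sqrt{\frac{k\log N}{n}},\qquad \eta=\omega\Big(\frac\nu\sigma+\frac{\nu^2}{\sigma^2}\Big).
\]
Suppose that $\omega\le1$ and that, for all $\ell\ne\ell'$,
\[
2\eta<\bar\rho_\ell,\qquad 4\eta<1-\cos\phi_q(\cS_\ell,\cS_{\ell'}).
\]
With probability at least $1-3N^{-k}$ the following holds. For every
$0<\lambda\le\min_\ell\bar\rho_\ell\sigma_\ell/2$ at which SEP holds, Algorithm~\ref{alg} with the
dissimilarity \eqref{eq:cca} outputs $\{I_1,\dots,I_L\}$.
\end{thm}

The proof is in Appendix~\ref{app:gauss}.

\paragraph{Remark 5.}
For fixed inradius and angles, the theorem allows $\nu$ of order $\sigma\,(n/(k\log N))^{1/4}$. The
restricted eigenvalue may thus be far below the noise level, and the noise may exceed the signal. This
gives a relaxation of the kind conjectured in \cite{wws}. The growth $n^{1/4}$ is the same as in the SEP
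guarantee for deterministic data with random noise \cite[Theorem~8]{noisy}.

\subsection{Discussion on Assumption~\ref{asmp:re} and the noise level}

Call two instances \emph{indistinguishable} if they have the same $Y$, $L$ and $d$ but different
partitions. Any algorithm, randomized or not, fails on one of them with probability at least $1/2$. As in
\cite[Proposition~3.1]{wws}, our examples consist of four blocks of points. One instance pairs the blocks
as $\{1,2\},\{3,4\}$ and the other as $\{1,3\},\{2,4\}$.

Without noise, Theorem~\ref{thm:main} succeeds for small $\lambda$ whenever $d_\cap<2k-d$. The first
proposition shows that the smallest value of $d_\cap$ excluded by this inequality is already too large.

\begin{prop}\label{prop:order}
Let $1\le k\le d-2$ and $s=\max\{2k-d,0\}$. There are two indistinguishable noiseless instances with $L=2$
and $d_\cap=s$ such that, in both, Assumption~\ref{asmp:re} holds at order $k$, the inradii are positive,
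and SEP holds for every $\lambda>0$.
\end{prop}

\begin{proof}
Suppose first that $k\le d/2$. Take four mutually orthogonal spaces of dimensions
$\lfloor d/2\rfloor$, $\lceil d/2\rceil$, $\lceil d/2\rceil$, $\lfloor d/2\rfloor$, and let the blocks be
the vertex sets of centered regular simplices in them. Any $k$ points are independent, and each block
spans its space after one point is removed. By orthogonality, coefficients on other blocks only increase
the objective in \eqref{eq:lasso}. Hence SEP holds for both pairings.

Now let $k>d/2$. Take mutually orthogonal spaces $\cW,\cW_1,\dots,\cW_4$, where $\cW$ has the orthonormal
basis $f_1,\dots,f_s$ and $\dim\cW_b=d-k\ge2$. Let $\mathcal P_b$ be a finite set of unit vectors in
$\cW_b$ whose convex hull has $0$ in its interior even after any one vector is removed. A fine net of the
sphere will do. Block $b$ consists of the points
\[
(f_t+p)/\sqrt2,\qquad 1\le t\le s,\quad p\in\mathcal P_b .
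\]
It spans the $k$-dimensional space $\cW\oplus\cW_b$, also after one point is removed. Two blocks span $d$
dimensions, and in either pairing the two subspaces meet in $\cW$. No two points are parallel.

\emph{Strict dual feasibility.} Fix $x_i$ in block $b$. Let $Q$ be the bounded polytope of all
$v\in\cW\oplus\cW_b$ with $|\ip v{x_j}|\le1$ for the other points $x_j$ of the block. Put
$F_\lambda(v)=\ip v{x_i}-\lambda\|v\|^2/2$. We claim that for $0\le\lambda\le1$, every maximizer $v$ of
$F_\lambda$ on $Q$ satisfies
\begin{equation}\label{eq:strict}
|\ip v{x_j}|<1\quad\text{for all $x_j$ outside block $b$.}
\end{equation}
These inner products are the numbers $\ip v{f_t}/\sqrt2$. The point $f_t/\sqrt2$ is interior, relative to
$f_t/\sqrt2+\cW_b$, to the convex hull of the points $(f_t+p)/\sqrt2$ other than $x_i$. Thus
$|\ip v{f_t}|/\sqrt2\le1$ for all $t$, and equality for some $t$ forces $v\perp\cW_b$. In that case
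$\ip v{x_i}\le1$ and $\|v\|^2\ge2$, so $F_\lambda(v)\le1-\lambda$. But $x_i$ is an interior point of $Q$.
For $\lambda>0$ we have $F_\lambda(x_i)=1-\lambda/2>1-\lambda$, and for $\lambda=0$ a slightly larger
multiple of $x_i$ has value above $1$. This proves \eqref{eq:strict}.

\emph{Perturbation.} Move each point slightly on the unit sphere of its space $\cW\oplus\cW_b$. For all
small enough perturbations, \eqref{eq:strict} remains true for every $i$ and every $\lambda\in(0,1]$. If
not, there would be perturbations tending to zero, parameters tending to some $\lambda\in[0,1]$, and
maximizers violating \eqref{eq:strict} for fixed $i$ and $j$. The perturbed polytopes lie between
$(1-o(1))Q$ and $(1+o(1))Q$. A subsequence of the maximizers would therefore converge to a maximizer of
$F_\lambda$ on $Q$ that violates \eqref{eq:strict}, which is impossible.

Choose the small perturbations independently, from distributions with densities. Almost surely any $k$
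points are independent, because the span of fewer than $k$ points cannot contain a $k$-dimensional space
$\cW\oplus\cW_b$. The inradii stay positive, and still no two points are parallel.

\emph{SEP.} For $0<\lambda\le1$, solve \eqref{eq:lasso} using only the block of $x_i$, and let $r$ be the
residual. By Lasso duality, $r/\lambda$ maximizes $F_\lambda$ on $Q$. By \eqref{eq:strict}, this solution
satisfies the optimality conditions of the full problem, strictly outside the block. All solutions have
the same residual, so all vanish outside the block. For $\lambda>1$ the only solution is zero. Hence SEP
holds for both pairings.
\end{proof}

The second proposition shows that the constants in (A) and (B) cannot be made large. Part (i) develops the
lifted simplices of \cite[Remark~5]{wws} into a pair of indistinguishable instances.

\begin{prop}\label{prop:noise}
In each case below there are two indistinguishable instances, each with two orthogonal subspaces and
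positive inradii, in which Assumption~\ref{asmp:re} and \eqref{eq:sep} hold, and SEP holds for every
$\lambda>0$. All the clusters have the same parameters $\sigma$ and $\rho$.
\begin{enumerate}
\item[(i)] $d>384$ is odd, $k=d$, and $\xi\le5\sigma/\sqrt d$.
\item[(ii)] $\epsilon\in(0,1/4)$ is fixed, $d$ is even and large enough in terms of $\epsilon$,
$(1/2+\epsilon)d\le k\le(1-\epsilon)d$, and
\[
\xi\le C_\epsilon\min\{\sigma/\sqrt k,\ \sigma\sqrt\rho\},\qquad \xi\le\rho/5,\qquad
64\xi^2/\rho\le\rho\sigma/2 .
\]
Here $C_\epsilon$ depends only on $\epsilon$, and $\rho$ is of order $1/d$.
\end{enumerate}
\end{prop}

\begin{proof}
Let $\cH\subset\R^m$ be the hyperplane of vectors with zero sum, and let $\Pi$ be the projection onto it.
The unit vectors $v_t=\sqrt{m/(m-1)}\,\Pi e_t$, $1\le t\le m$, form a regular simplex. The columns of $Y$
are copies $v_t^b$ of these vectors in four mutually orthogonal copies $\cH_1,\dots,\cH_4$ of $\cH$. By
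orthogonality, SEP holds for both pairings and every $\lambda$.

The clean points will be $\sqrt{1-\theta^2}\,v_t^b+\theta f^b$, where $0<\theta\le1/m$ and $f^b$ is a unit
vector orthogonal to $\cH_b$. We may then take $\xi=\sqrt2\,\theta$. Put
$\gamma=\sqrt{(1-\theta^2)m/(m-1)}\ge1$. Consider a cluster made of blocks $b,b'$ and a coefficient vector
$h=(\alpha,\beta)\in\R^m\times\R^m$ with at most $k$ nonzero entries. Let $\bar\alpha,\bar\beta$ be the
means of $\alpha,\beta$, and let $\tau=\|Xh\|$. Note that
\begin{equation}\label{eq:split}
\|h\|^2=\|\Pi\alpha\|^2+\|\Pi\beta\|^2+m\bar\alpha^2+m\bar\beta^2 .
\end{equation}

(i) Let $d=2m-1$. Let $f^b=f^{b'}$ be a new unit vector, orthogonal to the four copies of $\cH$ and to the
vector used for the other cluster. Then
\[
\tau^2=\gamma^2\big(\|\Pi\alpha\|^2+\|\Pi\beta\|^2\big)+\theta^2m^2(\bar\alpha+\bar\beta)^2 .
\]
Some entry of $h$ is zero, say in $\beta$. Hence $|\bar\beta|\le\|\Pi\beta\|\le\tau$ and
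$|\bar\alpha|\le\tau+\tau/(\theta m)\le2\tau/(\theta m)$. By \eqref{eq:split},
$\|h\|^2\le6\tau^2/(\theta^2m)$. So $\sigma^2\ge\theta^2m/6$ and $\xi^2\le24\sigma^2/d$. The right side of
\eqref{eq:sep} is at most $384$, and the left side is $d$. Each cluster has $d+1$ points, so $\rho>0$.

(ii) Let $d=2m-2$. Let $u\in\cH$ be a unit vector whose coordinates are in arithmetic progression. Take
$f^b$ to be the copy of $u$ in $\cH_{b'}$, and $f^{b'}$ the copy in $\cH_b$. The subspace is
$\cH_b\oplus\cH_{b'}$, and
\[
Xh=\big(\gamma\Pi\alpha+\theta m\bar\beta u,\ \ \gamma\Pi\beta+\theta m\bar\alpha u\big).
\]
At least $2\epsilon m$ entries of $h$ vanish. By symmetry, assume that $\beta$ vanishes on a set $J$ with
$|J|\ge\epsilon m\ge2$. Then $\tau^2\ge\sum_{t\in J}(\theta m\bar\alpha u_t-\gamma\bar\beta)^2$. Among sets
of $|J|$ terms of a progression, consecutive terms have the least variance. Thus for every real $z$,
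\[
\sum_{t\in J}(u_t-z)^2\ge\frac{|J|(|J|^2-1)}{m(m^2-1)}\ge\tfrac34\epsilon^3 .
\]
With constants $C$ depending only on $\epsilon$, we obtain in turn
\[
\theta m|\bar\alpha|\le C\tau,\qquad \sqrt m\,|\bar\beta|\le C\tau,\qquad
\|\Pi\alpha\|+\|\Pi\beta\|\le2\tau+\theta m(|\bar\alpha|+|\bar\beta|)\le C\tau .
\]
By \eqref{eq:split}, $\|h\|\le C\tau/(\theta\sqrt m)$. Hence $\sigma\ge\theta\sqrt m/C$ and
$\xi\le C\sigma/\sqrt m$.

For the inradius, suppose a unit vector in $\cH_b\oplus\cH_{b'}$ has inner product at most $z$ in absolute
value with all but one of the $2m$ observed points. Then $2m-1$ of its coordinates are at most $z$ in
absolute value. By the zero-sum condition the last is at most $(m-1)z$. So
$1\le z^2(2m-1+(m-1)^2)=z^2m^2$, which gives $\rho\ge1/m-\xi$. Removing a point and testing with its own
direction $v_t^b$ gives $\rho\le1/(m-1)+\xi$.

For small $\theta$ we thus have $1/(2m)\le\rho\le2/m$, and the first inequality in (ii) follows. The other
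two hold for small $\theta$, because $\xi=\sqrt2\,\theta$ while $\sigma\ge\theta\sqrt m/C$. Finally, the
left side of \eqref{eq:sep} is $q\ge2\epsilon d$ and the right side is at most $16C_\epsilon^2$.
\end{proof}

\paragraph{Remark 6.}
By Remark~1 and part (i), the best tolerance at $k=d$ that depends only on $\sigma$ and $d$ lies between
$\sigma/(5\sqrt d)$ and $5\sigma/\sqrt d$, for all odd $d>384$. By part (ii), the factor $\sqrt{\rho_\ell}$
in (B) cannot be replaced by $\rho_\ell^{a}$ for any $a<1/2$. These are worst-case statements. We do not
claim optimality for each individual triple $(\sigma,\rho,k)$.

\section{AN EXAMPLE WITH RANDOM DATA}

The semi-random model shows how much is gained by lowering the order. Let each cluster consist of
$\kappa d$ independent uniform points on the unit sphere of its subspace.

For a $\kappa d\times d$ Gaussian matrix with fixed $\kappa>1$, Shmalo \cite{shmalo} proved that the least
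singular value among all square row submatrices is $\exp(-(c_\kappa+o(1))d)$ in probability, where
$c_\kappa>0$. Normalizing the rows does not change this rate. So $\sigma_\ell(d)$ is exponentially small in
$d$, and so is the noise level allowed in \cite{wws}. At a lower order the picture is different.

\begin{prop}\label{prop:random}
Let $\kappa\ge100$ be an integer, let $0<\epsilon<1/2$, and let $k=\lfloor(1-\epsilon)d\rfloor\ge2$. Put
$\sigma_0=\epsilon(e^2\kappa)^{-1/\epsilon}/(2e)$. With probability at least $1-L(\kappa d+2)e^{-d/2}$,
\[
\sigma_\ell(k)\ge\sigma_0\quad\text{and}\quad\rho_\ell\ge\bar\rho_\ell\ge\frac1{4\sqrt d}
\qquad\text{for all }\ell .
\]
Suppose that this event occurs and that $\aff(\cS_\ell,\cS_{\ell'})^2\le(1-2\epsilon)d-3$ for all
$\ell\ne\ell'$. Then Algorithm~\ref{alg} is exact for every noise matrix of level
$\xi\le\sigma_0/(5\sqrt d)$ and every $0<\lambda\le\sigma_0/(8\sqrt d)$ for which SEP holds.
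\end{prop}

The proof is in Appendix~\ref{app:gauss}. Note that $\sigma_0$ does not depend on $d$. For fixed $\kappa$
and $\epsilon$, the factor lost in Remark~3 between SEP and exact clustering is therefore a constant.

\section{CONCLUSION}

To assemble the SSC graph into the true clusters, each component needs to span only slightly more than
$(d+d_\cap)/2$ dimensions. This lowers the order of the restricted eigenvalue assumption to its threshold.
A joint analysis of the regressions within a component also gives noise bounds that counter-examples match
up to constants.

Three questions remain. Proposition~\ref{prop:order} does not cover $k=d-1$. We do not know whether the lower
bound on $\lambda$ in (B), which produces the term $\rho\sqrt\sigma$, is necessary. Finally, like
\cite{wws}, we assume that SEP holds exactly, and it would be useful to allow a few false edges.

\appendix

\section{PROOFS FOR ADVERSARIAL NOISE}\label{app:main}

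We begin with two propositions from linear algebra, then prove two lemmas about the algorithm, and finally
deduce Theorem~\ref{thm:main}. The first proposition says that a perturbation of the identity must be large
if it makes every column close to a combination of the others with small $\ell_1$ norm.

\begin{prop}\label{prop:rank}
Let $H,B\in\R^{m\times m}$. Suppose that $H$ has unit diagonal, every column of $H$ has $\ell_1$ norm at most
$M$, and every column of $(I+B)H$ has Euclidean norm at most $3/5$. Then $\|B\|_F^2\ge m/(320M)$.
\end{prop}

\begin{proof}
Split the singular value decomposition of $B$ at $1/4$. This gives $B=B_1+B_2$, where $\|B_2\|\le1/4$ and
$B_1$ has rank $p\le16\|B\|_F^2$. Put $F=(I+B_2)^{-1}(I+B)H$. The columns of $F$ have norm at most $4/5$, and
$H-F=-(I+B_2)^{-1}B_1H$ has rank at most $p$.

The rows of $H$ may have large $\ell_1$ norm, so we rescale. Let $A_{ji}=|H_{ji}|$ and
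\[
w=\sum_{t\ge0}\Big(\frac{A}{9M}\Big)^t\mathbf 1 .
\]
Since $\|Av\|_1\le M\|v\|_1$ for all $v$, the series converges and $\|w\|_1\le9m/8$. Entrywise,
$w\ge\mathbf 1$ and $Aw=9M(w-\mathbf 1)\le9Mw$. Let $W=\diag(w)$, $\tilde H=W^{-1/2}HW^{1/2}$ and
$\tilde F=W^{-1/2}FW^{1/2}$. For unit vectors $a,b$, the Cauchy--Schwarz inequality gives
\[
|a^\top\tilde Hb|\le\Big(\sum_{i,j}A_{ji}\frac{w_i}{w_j}a_j^2\Big)^{1/2}
\Big(\sum_{i,j}A_{ji}b_i^2\Big)^{1/2}\le\sqrt{9M}\sqrt M .
\]
Thus $\|\tilde H\|\le3M$. Also $\|\tilde F\|_F^2\le(4/5)^2\|w\|_1\le0.72m$.

The matrix $\tilde H-\tilde F$ has rank at most $p$, so $\sum_{j>p}s_j(\tilde H)^2\le\|\tilde F\|_F^2$ by the
Eckart--Young theorem. Therefore
\[
m=\tr\tilde H\le\sum_js_j(\tilde H)\le3Mp+\sqrt m\,\|\tilde F\|_F\le3Mp+0.85m .
\]
It follows that $p\ge m/(20M)$, and so $\|B\|_F^2\ge p/16\ge m/(320M)$.
\end{proof}

For subspaces of equal dimension, put
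\[
\dist(\cA,\hat\cA)=\|P_\cA-P_{\hat\cA}\|_F/\sqrt2=\|(I-P_{\hat\cA})P_\cA\|_F .
\]

\begin{prop}\label{prop:angles}
Let $\cA,\cB$ be subspaces of dimension at least $q$.
\begin{enumerate}
\item[(i)] If $\cA\subseteq\cS$ and $\cB\subseteq\cS'$, then $\phi_j(\cA,\cB)\ge\phi_j(\cS,\cS')$ for $j\le q$.
\item[(ii)] If $\dim\hat\cA=\dim\cA$ and $\dim\hat\cB=\dim\cB$, then
\[
|D_q(\hat\cA,\hat\cB)-D_q(\cA,\cB)|\le\dist(\cA,\hat\cA)+\dist(\cB,\hat\cB).
\]
\item[(iii)] Let $Z,Z'\in\R^{n\times p}$ with $\smin(Z)>0$, and let $\hat\cA$ be a $p$-dimensional subspace
containing the columns of $Z'$. Then $\dist(\range(Z),\hat\cA)\le\|Z-Z'\|_F/\smin(Z)$.
\end{enumerate}
\end{prop}

\begin{proof}
(i) For suitable orthonormal bases, $U_\cA^\top U_\cB$ is a submatrix of $U_\cS^\top U_{\cS'}$. Passing to a
submatrix does not increase any singular value.

(ii) Let $a=\dim\cA\ge b=\dim\cB$, and enlarge the ambient space so that $n\ge a+b$. In a basis adapted to
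the principal vectors, $P_\cA-P_\cB$ is block diagonal. Its eigenvalues are $1$ repeated $a-b$ times, the
numbers $\pm\sin\phi_j(\cA,\cB)$ for $j\le b$, and $n-a-b$ further zeros. The same holds for
$\hat\cA,\hat\cB$. By Lemma~\ref{lem:hw},
\[
\Big(2\sum_{j\le b}\big(\sin\phi_j(\cA,\cB)-\sin\phi_j(\hat\cA,\hat\cB)\big)^2\Big)^{1/2}
\le\|P_\cA-P_{\hat\cA}\|_F+\|P_\cB-P_{\hat\cB}\|_F .
\]
Keep the first $q$ terms and apply the triangle inequality in $\R^q$.

(iii) We have $(I-P_{\hat\cA})ZZ^+=(I-P_{\hat\cA})(Z-Z')Z^+$ and $\|Z^+\|=1/\smin(Z)$.
\end{proof}

The first lemma bounds the size of a component from below. It takes the place of the bound on the support
of a single regression in \cite[Lemma~C.2]{wws}.

\begin{lem}\label{lem:size}
Assume SEP. Fix $\ell$, and suppose that $0<\lambda\le\rho_\ell\sigma_\ell(k)/2$ and that (A) or (B) holds.
Then every component of $G$ inside $I_\ell$ has more than $k$ points.
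\end{lem}

\begin{proof}
In this proof write $\rho=\rho_\ell$, $\sigma=\sigma_\ell(k)$, $P=P_{\cS_\ell}$ and $a=\xi/\rho$. Suppose that
$V\subseteq I_\ell$ is a component with $m=|V|\le k$. For $i\in V$, put $h_i=e_i-c_i$ and $r_i=Yh_i$. The
vector $h_i$ is supported on $V$, and its $i$th entry is $1$. The optimality conditions of \eqref{eq:lasso}
give
\begin{equation}\label{eq:kkt}
|\ip{y_j}{r_i}|\le\lambda\quad(j\ne i),\qquad\ip{Yc_i}{r_i}=\lambda\|c_i\|_1 .
\end{equation}
By the definition of $\rho$,
\[
\rho\|Pr_i\|\le\max_{j\in I_\ell\setminus\{i\}}|\ip{x_j}{r_i}|\le\lambda+\xi\|r_i\| .
\]
Hence
\begin{equation}\label{eq:proj}
\|Pr_i\|\le\sigma/2+a\|r_i\| .
\end{equation}

\emph{Case (A).} Here $a\le1/5$. Since $Xh_i=Pr_i-PEh_i$ and $\|r_i\|\le\|Xh_i\|+\|Eh_i\|$, inequality
\eqref{eq:proj} gives
\[
\tfrac45\|Xh_i\|\le\sigma/2+\tfrac65\|Eh_i\| .
\]
Now $\|Xh_i\|\ge\sigma\|h_i\|$ and $\|Eh_i\|\le\xi\sqrt k\,\|h_i\|\le\sigma\|h_i\|/5$. So
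$\frac{14}{25}\|h_i\|\le\frac12$, which contradicts $\|h_i\|\ge1$.

\emph{Case (B).} Here $a^2\le\lambda/(64\rho)\le\sigma/128$. By the definition of $\rho$, we can write
$x_i=Xc^\circ$ with $c^\circ$ supported on $I_\ell\setminus\{i\}$ and $\|c^\circ\|_1\le1/\rho$. Then
$\|y_i-Yc^\circ\|\le\xi(1+1/\rho)\le2a$. Using \eqref{eq:kkt},
\begin{equation}\label{eq:basic}
\|r_i\|^2+\lambda\|c_i\|_1=\ip{y_i}{r_i}
=\ip{Yc^\circ}{r_i}+\ip{y_i-Yc^\circ}{r_i}\le\lambda/\rho+2a\|r_i\| .
\end{equation}
This has two consequences. First, $\lambda\|c_i\|_1\le\lambda/\rho+a^2\le2\lambda/\rho$, so
$\|h_i\|_1\le3/\rho$. Second, $\|r_i\|^2\le\sigma/2+2a\|r_i\|$, so
$\|r_i\|\le2a+\sqrt{\sigma/2}\le\sqrt\sigma$. By \eqref{eq:proj},
\[
\|Pr_i\|\le\sigma/2+\sigma/\sqrt{128}\le3\sigma/5 .
\]

Let $H$ be the $m\times m$ matrix whose columns are the $h_i$, restricted to $V$, and let $B=X_V^+E_V$. We have
$X_V^+X_V=I$, $\|X_V^+\|\le1/\sigma$ and $X_V^+=X_V^+P$. The $i$th column of $(I+B)H$ is therefore
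$X_V^+r_i=X_V^+Pr_i$, which has norm at most $3/5$. Proposition~\ref{prop:rank} with $M=3/\rho$ gives
$\|B\|_F^2\ge m\rho/960$. On the other hand, (B) gives $\|B\|_F^2\le m\xi^2/\sigma^2\le m\rho/1024$. This is a
contradiction.
\end{proof}

The second lemma shows that approximate partial spans are merged correctly.

\begin{lem}\label{lem:merge}
Assume SEP. Suppose that for every $\ell$ and every component $V\subseteq I_\ell$ there is a subspace
$\cA_V\subseteq\cS_\ell$ with
\[
\dim\cA_V=\dim\hat\cA_V\ge(\dim\cS_\ell+q)/2,\qquad\dist(\cA_V,\hat\cA_V)\le\delta .
\]
If $D_q(\cS_\ell,\cS_{\ell'})>4\delta$ for all $\ell\ne\ell'$, then step~4 of Algorithm~\ref{alg} produces
$\{I_1,\dots,I_L\}$.
\end{lem}

\begin{proof}
If $V,V'$ lie in the same cluster, then $\dim(\cA_V\cap\cA_{V'})\ge q$. So $D_q(\cA_V,\cA_{V'})=0$, and
Proposition~\ref{prop:angles}(ii) gives $D_q(\hat\cA_V,\hat\cA_{V'})\le2\delta$. If they lie in clusters
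$\ell\ne\ell'$, parts (i) and (ii) give
\[
D_q(\hat\cA_V,\hat\cA_{V'})\ge D_q(\cS_\ell,\cS_{\ell'})-2\delta>2\delta .
\]
Single linkage thus completes all merges within clusters before any merge across clusters. Exactly $L$ groups
remain at that moment.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:size}, every component has more than $k$ points. The space $\cA_V=\range(X_{T_V})$ has
dimension $k=(d+q)/2$. Proposition~\ref{prop:angles}(iii) gives
$\dist(\cA_V,\hat\cA_V)\le\delta:=\xi\sqrt k/\sigma$. Condition \eqref{eq:sep} says that
$D_q(\cS_\ell,\cS_{\ell'})>4\delta$, so Lemma~\ref{lem:merge} applies.
\end{proof}

\begin{proof}[Proof of Remark 4]
Neither lemma uses equality of the dimensions. By case (A) of Lemma~\ref{lem:size}, a component
$V\subseteq I_\ell$ has more than $k_\ell$ points. For $|T|\le\bar d+1$ we have $\|E_T\|\le\sigma/5$. So every
$T\subseteq V$ with at most $k_\ell$ points satisfies $\smin(Y_T)\ge\sigma/2$, and no $T$ with $d_\ell+1$ points
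does. This property passes to subsets. Hence a greedy search finds a maximal set $T_V$, and
$k_\ell\le|T_V|\le d_\ell$.

Since $\smin(X_{T_V})\ge\sigma/2-\sigma/5>0$, the space $\cA_V=\range(X_{T_V})$ has dimension $|T_V|$.
Proposition~\ref{prop:angles}(iii) with $Z=Y_{T_V}$ and $Z'=X_{T_V}$ gives
$\dist(\cA_V,\hat\cA_V)\le2\xi\sqrt{\bar d}/\sigma$. Lemma~\ref{lem:merge} completes the proof.
\end{proof}

\section{PROOFS FOR GAUSSIAN NOISE AND RANDOM DATA}\label{app:gauss}

\begin{proof}[Proof of Theorem~\ref{thm:gauss}]
\emph{A uniform estimate.} Since $\bar\rho_\ell>0$ and $L\ge2$, we have $N\ge2k+2\ge4$. Fix a set $J$ of $2k$
indices, and let $U_J$ be an orthonormal basis of $\range(X_J)$. Write $E_J=(\nu/\sqrt n)\Gamma$ with $\Gamma$
standard Gaussian, and put $t=\sqrt{6k\log N}$. By Lemma~\ref{lem:gauss}(i), outside an event of probability
$3N^{-3k}$ we have $\|U_J^\top\Gamma\|\le2\sqrt{2k}+t\le\omega\sqrt n/2$, and the singular values of
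$\Gamma/\sqrt n$ lie within $(\sqrt{2k}+t)/\sqrt n\le\omega/3$ of $1$. There are at most $N^{2k}$ sets $J$. So
with probability at least $1-3N^{-k}$, all of them satisfy
\[
\|U_J^\top E_J\|\le\nu\omega/2,\qquad\|E_J^\top E_J-\nu^2I\|\le\nu^2\omega .
\]
Assume this event. Let each of $g,h\in\R^N$ be supported on at most $k$ points of a single cluster, where the
two clusters may differ. Then $\|g\|\le\|Xg\|/\sigma$ and $\|h\|\le\|Xh\|/\sigma$, so
\begin{equation}\label{eq:bilinear}
\begin{split}
|g^\top Kh-\ip{Xg}{Xh}|&\le\frac{\nu\omega}2\big(\|Xg\|\|h\|+\|g\|\|Xh\|\big)+\nu^2\omega\|g\|\|h\|\\
&\le\eta\|Xg\|\|Xh\| .
\end{split}
\end{equation}

\emph{Components are large.} Suppose that $V\subseteq I_\ell$ is a component with $|V|\le k$. Take $i\in V$ and
$h=e_i-c_i$. By the definition of $\bar\rho_\ell$, some $j\in I_\ell\setminus V$ has
$|\ip{x_j}{Xh}|\ge\bar\rho_\ell\|Xh\|$. The $j$th entry of $h$ is zero, so $\ip{y_j}{Yh}=e_j^\top Kh$. By
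\eqref{eq:bilinear},
\[
|\ip{y_j}{Yh}|\ge(\bar\rho_\ell-\eta)\|Xh\|>\bar\rho_\ell\sigma_\ell/2\ge\lambda .
\]
This contradicts \eqref{eq:kkt}.

\emph{Merging is correct.} For $T=T_V$ and $T'=T_{V'}$, write $X_T=UR$ and $X_{T'}=U'R'$, where $U,U'$ have
orthonormal columns and $R,R'$ are invertible. By \eqref{eq:bilinear},
\[
K_{TT}=R^\top(I+\Delta_1)R,\qquad K_{T'T'}=R'^\top(I+\Delta_2)R',\qquad
K_{TT'}=R^\top(U^\top U'+\Delta_3)R',
\]
with $\|\Delta_1\|,\|\Delta_2\|,\|\Delta_3\|\le\eta<1/4$. In particular $K_{TT}$ is positive definite, and
$(I+\Delta_1)^{1/2}RK_{TT}^{-1/2}$ is orthogonal. The same holds for $T'$. So the matrix in \eqref{eq:cca} has
the singular values of
\[
(I+\Delta_1)^{-1/2}(U^\top U'+\Delta_3)(I+\Delta_2)^{-1/2}.
\]
Let $\hat s$ be the $q$th of them. If $V,V'$ lie in one cluster, then $s_q(U^\top U')=1$, so
$\hat s\ge(1-\eta)/(1+\eta)$. Otherwise Proposition~\ref{prop:angles}(i) gives $s_q(U^\top U')<1-4\eta$, so
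\[
\hat s<\frac{1-3\eta}{1-\eta}\le\frac{1-\eta}{1+\eta}.
\]
Every dissimilarity within a cluster is thus smaller than every dissimilarity across clusters, and single
linkage returns the true partition.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:random}]
Fix a cluster and identify its subspace with $\R^d$. Its points are the normalized columns of a
$d\times\kappa d$ standard Gaussian matrix $\Gamma$. By Gaussian concentration, all columns have norm at most
$2\sqrt d$, except with probability $\kappa de^{-d/2}$. The number of subsets of size $k$ is at most
$(e\kappa)^d$, and so is the number of subsets of size $d$.

Apply Lemma~\ref{lem:gauss}(ii) with $p=d-k+1\ge\epsilon d$ and $u=(e^2\kappa)^{-1/\epsilon}$. Except with
probability $(e\kappa)^du^p\le e^{-d}$, every set $T$ of size $k$ has $\smin(\Gamma_T)\ge u\epsilon\sqrt d/e$.
Dividing by $2\sqrt d$ gives $\sigma_\ell(k)\ge\sigma_0$.

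Next apply Lemma~\ref{lem:gauss}(i) with $t^2=2d\log(e^2\kappa)$. Except with probability $e^{-d}$, every set
$T$ of size $d$ has
\[
\smin(\Gamma_{T^c}^\top)\ge\sqrt d\,\Big(\sqrt{\kappa-1}-1-\sqrt{2\log(e^2\kappa)}\Big)\ge\tfrac12\sqrt{\kappa d},
\]
where the last step uses $\kappa\ge100$. So every unit vector has inner product at least $1/2$ in absolute
value with some column outside $T$. After normalization this gives $\bar\rho_\ell\ge1/(4\sqrt d)$. A union
bound over the clusters proves the first claim.

For the second claim, note that $\sigma_0\le1/4$. The stated bounds on $\xi$ and $\lambda$ then imply (A) and
$\lambda\le\rho_\ell\sigma_\ell/2$. Also $q\ge(1-2\epsilon)d-2\ge\aff(\cS_\ell,\cS_{\ell'})^2+1$, so
\eqref{eq:sep} holds by Remark~2. Theorem~\ref{thm:main} applies.
\end{proof}

\section{MATRIX PERTURBATION AND RANDOM MATRIX THEOREMS}

\begin{lem}[Hoffman--Wielandt \cite{hw}]\label{lem:hw}
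Let $A,B$ be real symmetric matrices of the same size, with eigenvalues $\alpha_1\ge\alpha_2\ge\cdots$ and
$\beta_1\ge\beta_2\ge\cdots$. Then $\sum_j(\alpha_j-\beta_j)^2\le\|A-B\|_F^2$.
\end{lem}

\begin{lem}\label{lem:gauss}
Let $\Gamma$ be an $a\times b$ matrix with independent standard Gaussian entries.
\begin{enumerate}
\item[(i)] {\rm\cite[Theorem II.13]{ds}} For $t\ge0$, we have
$\Pr(\|\Gamma\|>\sqrt a+\sqrt b+t)\le e^{-t^2/2}$. If $a\ge b$, then also
$\Pr(\smin(\Gamma)<\sqrt a-\sqrt b-t)\le e^{-t^2/2}$.
\item[(ii)] {\rm\cite[Proposition A.3]{hmt}} If $a\ge b\ge2$ and $p=a-b+1$, then
$\Pr\big(\smin(\Gamma)\le up/(e\sqrt a)\big)\le u^p$ for every $u>0$.
\end{enumerate}
\end{lem}

\end{document}
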